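# Minimax Hard Constraint Violation for Linear CMDPs with Arbitrary Adversarial Losses and Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms for adversarial linear constrained Markov decision processes (CMDPs) cover the class of policies that they may produce, and they assume linear losses and costs to keep that class small. We determine which covering number is really needed. In our setting only the transitions are linear. An adaptive adversary chooses arbitrary bounded losses, and it chooses costs from a class with log-covering number $\kappa$. Both are revealed after each episode. We show that the minimax *hard* constraint violation over $K$ episodes, in which violations cannot cancel, is

$$\widetilde\Theta\big(\min\{\sqrt{\kappa K},\;K^{3/4}\}\big)$$

as a function of $\kappa$ and $K$. Thus the complexity of the policies and losses is irrelevant, that of the costs is unavoidable, and its price stops growing at $K^{3/4}$. One polynomial-time algorithm attains this rate together with $\widetilde{\mathcal O}(\sqrt K)$ regret, without knowing $\kappa$ and without the Slater condition. The main tool is an exponential-weights rule whose iterates have polylogarithmic quadratic variation on every bounded loss sequence. This property replaces the covering of policies.

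## 1 Introduction

In safe reinforcement learning, an agent minimizes a loss in an unknown environment while keeping an expected cost within a budget. Linear CMDPs model this task when the state space is too large to enumerate (Ghosh et al., 2022).

Yu et al. (2026a) gave the first algorithm for linear CMDPs with adversarial losses, with $\widetilde{\mathcal O}(K^{3/4})$ regret and violation. Their bounds contain a term $\sqrt{K\log\mathcal N}$, where the covering number $\mathcal N$ grows with the complexity of the policies. Yu et al. (2026b) then found a primal-dual method whose policies stay simple. They obtained $\widetilde{\mathcal O}(\sqrt K)$ regret and hard violation for adversarial linear losses and costs.

Both methods need every policy to have few parameters. This fails when the loss comes from a reward model, or the cost from a safety classifier, that is refitted on the agent's own trajectories. Such functions are not linear in the features of the dynamics, and they may behave differently on visited and unvisited states.

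The difficulty is greatest for hard violation. To control it, the agent must notice when its *current* policy is unsafe. That policy is built from unrestricted losses that depend on past data, so uniform convergence cannot certify its cost, even if the cost function is fixed and known. This leads to the following question.

> *Which covering number, if any, does safe learning in linear CMDPs have to pay for, and what is the exact price?*

**Main Contributions.** We answer the question up to logarithmic factors in $K$ and $\kappa$.

- Algorithm 1 has hard violation $\widetilde{\mathcal O}(\min\{\sqrt{\kappa K},K^{3/4}\})$ for $\kappa\ge1$, where $\kappa$ measures the costs alone (Theorem 1). Its regret, and its violation when cancellation is allowed, are $\widetilde{\mathcal O}(\sqrt K)$ for every $\kappa$. In particular, hard violation is $\widetilde{\mathcal O}(\sqrt K)$ under arbitrary adaptive losses whenever the costs are linear or are chosen obliviously.
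- We prove a matching lower bound (Theorem 2). It holds with a one-dimensional feature, horizon two and a fixed loss. So $K^{3/4}$ is the true rate for unrestricted costs, and adaptive adversaries are polynomially stronger than oblivious ones despite full information.
- We introduce *dyadic exponential weights*, which has low regret and polylogarithmic quadratic variation (Lemma 1). We show that any policy sequence with small quadratic variation can be evaluated online without covering it (Lemma 4).

Appendix B discusses related work and the origins of the ideas that we borrow.

## 2 Problem Setting

**Finite-Horizon Adversarial CMDP.** The state space $\mathcal S$ is finite but arbitrarily large, and the action space $\mathcal A$ has $A\ge2$ elements. The horizon is $H$, the initial state is $s_1$, and the budget is $b\in[0,H]$. For a Markov policy $\pi$ and functions $\ell=\{\ell_h\}_{h\in[H]}$, write $V^\pi_\ell=\mathbb E_\pi[\sum_h\ell_h(s_h,a_h)]$.

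Episodes are numbered $k=0,\dots,K-1$ and proceed as follows.

1. The agent selects $\pi^k$.
2. The adversary, knowing $\pi^k$ and the whole past, selects losses and costs $f_h^k,g_h^k:\mathcal S\times\mathcal A\to[0,1]$. Let $\mathcal F_k$ be the history up to this point.
3. The agent samples a trajectory $\tau^k=(s_h^k,a_h^k)_h$ from $\pi^k$. From then on it may evaluate $f^k$ and $g^k$ anywhere.

Let $\Pi^*=\{\pi:V^\pi_{g^k}\le b\text{ for all }k\}$. This set is random, and we assume only that it is nonempty. Define

$$\mathrm{Regret}(K)=\max_{\pi\in\Pi^*}\sum_k\big(V^{\pi^k}_{f^k}-V^\pi_{f^k}\big),$$

$$\mathrm{Violation}(K)=\Big[\sum_k\big(V^{\pi^k}_{g^k}-b\big)\Big]_+,\qquad \mathrm{Hard}(K)=\sum_k\big[V^{\pi^k}_{g^k}-b\big]_+.$$

This is the benchmark of Yu et al. (2026b). Competing with policies that are feasible only on average is impossible in general (Mannor et al., 2009).

**Linear Transitions.** We assume $\mathbb P_h(s'\mid s,a)=\phi(s,a)^\top\psi_h(s')$, with $\phi(s,a)\in\mathbb R^d$ known and $\psi_h$ unknown. As usual, $\|\phi\|_2\le1$ and $\|\sum_{s'}|\psi_h(s')|\|_2\le\sqrt d$, with entrywise absolute values. Write $\psi_hV=\sum_{s'}\psi_h(s')V(s')$, so that $\mathbb P_hV=\phi^\top\psi_hV$.

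Let $\nu_1$ be the point mass at $s_1$, and let $\nu_{h+1}(s)=\|\psi_h(s)\|_2$. Since $\sum_s\|\psi_h(s)\|_1\le d$, every policy satisfies

$$\mathbb P_h(s'\mid s,a)\le\nu_{h+1}(s'),\qquad \Pr\nolimits_\pi[s_h=s]\le\nu_h(s),\qquad\sum_s\nu_h(s)\le d.\tag{1}$$

**Cost Class.** Let $\mathcal G$ be any set of functions, fixed before the interaction, that contains every $g_h^k$. Let $\kappa$ bound the logarithm of its $(1/K)$-covering number in the sup norm. The agent knows neither $\mathcal G$ nor $\kappa$. Bounded linear costs have $\kappa=\widetilde{\mathcal O}(d)$, and any cost sequence fixed in advance has $\kappa\le\log(HK)$. The set of all $[0,1]$-valued functions is also allowed.

**Conventions.** We take $K=2^J\ge4$, since one can append episodes with zero loss and constant cost $b/H$. We take $K\ge dH$, since otherwise our upper bounds are trivial. Given $\delta\in(0,1)$, put $L=\lceil20\log(2dHAK/\delta)\rceil$. The notation $\widetilde{\mathcal O}$ hides powers of $L$.

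## 3 Challenges and Novel Techniques

For an integer $t\ge1$, let $2^{\mathrm{lev}(t)}$ be the largest power of two dividing $t$, and set $t^-=t-2^{\mathrm{lev}(t)}$. Taking $t^-$ as the parent of $t$ makes $\{0,\dots,K-1\}$ a tree with root $0$ and depth $J$. The subtree of $t$ is the interval $I_t=[t,t+2^{\mathrm{lev}(t)})$, and $I_0=[0,K)$.

**Novelty 1: Policy Optimization with Small Quadratic Variation.** We control the path of the policies instead of the class they belong to. For distributions $p_0,p_1,\dots$ on $\mathcal A$, define

$$\mathrm{QV}(p)=\sup_{k_0\le k_1\le\cdots\le k_m}\ \sum_{i<m}\|p_{k_{i+1}}-p_{k_i}\|_1^2.$$

Ordinary exponential weights with step size $K^{-1/2}$ can have $\mathrm{QV}=\Omega(\sqrt K)$ (Appendix A). We modify the rule so that older losses are gradually discounted.

*Dyadic exponential weights* has a step size $\eta$ and a window length $N$, which is a power of two. It splits time into windows of $N$ rounds and runs in phases $r=0,1,\dots$. Phase $r$ uses $\eta_r=2^{-r}\eta$, restarts its clock at $t=0$ with $p_0$ uniform, and on loss vectors $z_0,z_1,\dots$ plays

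$$p_t\;\propto\;p_{t^-}\exp\Big(-\frac{\eta_r}{\mathrm{lev}(t)+2}\sum_{i=t^-}^{t-1}z_i\Big).\tag{2}$$

Let $B=(J+1)\log A$. At the end of a window, the phase ends if the iterates played in it satisfy $\sum_{t\ge1}\mathrm{KL}(p_t\|p_{t^-})\ge2B$.

Under (2), movement at every time scale appears in the regret bound with a negative sign. A phase that moves a lot therefore has negative regret, which pays for halving the step size.

**Novelty 2: Evaluating Increments of the Policy.** Let $\Delta^0=\pi^0$ and $\Delta^t=\pi^t-\pi^{t^-}$. Then

$$\pi^k=\sum_{t:\,k\in I_t}\Delta^t,\tag{3}$$

with at most $J+1$ terms. The policy $\pi^k$ depends on all past data, but $\Delta^t$ is determined before episodes $t,\dots,k-1$. We evaluate each increment on those episodes only. Recent increments have few samples, but by Novelty 1 most increments are small. The resulting total error scales as $\sqrt{K\cdot\mathrm{QV}}$.

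**Novelty 3: Gated Constraints.** For all reals $v$ and $\widehat v$,

$$[v-b]_+\le\mathbb 1[\widehat v>b]\,(v-b)+|\widehat v-v|.\tag{4}$$

So hard violation is at most the signed violation of a constraint that is switched on by an estimate, plus the estimation error. No confidence interval is needed, and hence $\kappa$ need not be known. We use two gates. One comes from Novelty 2. The other tests a cost function from about $\sqrt K$ episodes ago on the trajectories collected since, and it needs no cover at all.

## 4 Algorithm

Let $N$ be the power of two with $N\le\sqrt{dK/H}<2N$, and set

$$\Gamma=9H\sqrt L,\qquad\eta=\frac1{132\,\Gamma^2N},\qquad D=\Big\lceil\sqrt{K/(dH^2)}\Big\rceil,\qquad R=12000\,L^3\sqrt{dH^5K}.$$

> **Algorithm 1: Primal-Dual Policy Optimization with Gated Constraints**
>
> **Initialization:** epoch $e=0$, and $y_i^0=C_i=0$ for $i=1,2,3$. Start a primal learner. Put $g^k=0$ for $k<0$.
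>
> **For** $k=0,\dots,K-1$:
> 1. Play the primal learner's policy $\pi^k$, and observe $\tau^k,f^k,g^k$.
> 2. Compute $\widehat v_k$ by (5) and $\widetilde v_k$ by (6).
> 3. Set $(\chi_1^k,\chi_2^k,\chi_3^k)=(1,\ \mathbb 1[\widehat v_k>b],\ \mathbb 1[\widetilde v_k>b])$ and $(g^{k,1},g^{k,2},g^{k,3})=(g^k,g^k,g^{k-D})$.
> 4. Give the primal learner the loss $\ell^k=\frac14\big(2^{-e}f^k+\sum_iy_i^k\chi_i^kg^{k,i}\big)$.
> 5. For each $i$, set $c_i^k=\chi_i^k\big(\sum_hg_h^{k,i}(s_h^k,a_h^k)-b\big)$ and $y_i^{k+1}=\mathrm{clip}_{[0,1]}\big(y_i^k+c_i^k/(H\sqrt K)\big)$, and add $c_i^k$ to $C_i$.
> 6. If $\max_iC_i\ge14R$ and $e<J$, increase $e$ by one, reset every $C_i$ to $0$, and start a new primal learner.

**Cost Estimates (Line 2).** Write $\phi_h^i=\phi(s_h^i,a_h^i)$ and $\Lambda_h^{t,k}=I+\sum_{i=t}^{k-1}\phi_h^i(\phi_h^i)^\top$. Starting from $w_H^k=0$, define backward in $h$

$$\begin{aligned}
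w_h^k&=\sum_{t:\,k\in I_t}(\Lambda_h^{t,k})^{-1}\sum_{i=t}^{k-1}\phi_h^i\,\big\langle\Delta_{h+1}^t(\cdot\mid s_{h+1}^i),\widehat Q_{h+1}^k(s_{h+1}^i,\cdot)\big\rangle,\\
\widehat Q_h^k&=\mathrm{clip}_{[0,H-h+1]}\big(g_h^k+\phi^\top w_h^k\big),\qquad
\widehat V_h^k(s)=\langle\pi_h^k(\cdot\mid s),\widehat Q_h^k(s,\cdot)\rangle,\qquad\widehat v_k=\widehat V_1^k(s_1).
\end{aligned}\tag{5}$$

Let $\widetilde v_k=0$ for $k<D$, and otherwise let

$$\widetilde v_k=\frac1D\sum_{i=k-D}^{k-1}\sum_hg_h^{k-D}(s_h^i,a_h^i).\tag{6}$$

Neither estimate uses $\tau^k$. Hence $\ell^k$ is $\mathcal F_k$-measurable, and it takes values in $[0,1]$.

**Primal Learner (Lines 1 and 4).** The learner splits its episodes into windows of length $N$. Fix a window $W$ with first policy $\pi^W$, and let $j(k)\in[N]$ be the position of episode $k$ in $W$.

*(P1) Thinning.* Keep $\tau^k$ with probability $\frac12\prod_h\pi_h^W(a_h^k\mid s_h^k)/\pi_h^k(a_h^k\mid s_h^k)$. By (10) below, this is at most one.

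*(P2) Segments.* A set $I\subseteq W$ *spans* $x=(h,s,a)$ if $\phi(s,a)=\sum_{i\in I\text{ kept}}\alpha_i\phi_h^i$ for some $\alpha$ with $\|\alpha\|_2\le1$. From the start of $W$, cut off consecutive stretches, each the shortest that spans $x$. Call their lengths $T_1,T_2,\dots$. Put $n(x)=T_1+\dots+T_L$ if $L$ stretches are completed within $W$, and $n(x)=N$ otherwise.

Again from the start of $W$, let $S_1,S_2,\dots$ be consecutive segments of $n(x)$ episodes. Call $S_r$ *active* if $2\le r\le\lfloor N/n(x)\rfloor-1$. Define

$$\rho_h^k(s,a)=\mathbb 1[k\text{ lies in an active segment}],\qquad\beta_h^k(s,a)=\min\{n(x),j(k)\}/N.$$

Both are known before episode $k$, because by then the learner knows either the value of $n(x)$ or that $n(x)\ge j(k)$.

*(P3) Delayed evaluation.* For a trajectory $\tau=(s_h,a_h)_h$, let $G_{H+1}^k(\tau)=0$ and

$$G_h^k(\tau)=\frac{\pi_h^k(a_h\mid s_h)}{\pi_h^W(a_h\mid s_h)}\Big[(\ell_h^k+2-2\beta_h^k)(s_h,a_h)+\rho_h^k(s_h,a_h)\,G_{h+1}^k(\tau)\Big].$$

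Let $S_r$ be active for $x$. If $S_{r+1}$ spans $x$, take the minimum-norm coefficients $\alpha$ and put

$$\widetilde Y_r=\sum_{i\in S_{r+1}\text{ kept}}\alpha_i\sum_{k\in S_r}G_{h+1}^k(\tau^i),\qquad\widehat Y_r=\mathrm{clip}_{[-\Gamma n(x),\,\Gamma n(x)]}(\widetilde Y_r).$$

Otherwise put $\widehat Y_r=0$.

*(P4) Policy optimization.* For each $(h,s)$, the distributions $\pi_h^k(\cdot\mid s)$ are the iterates of dyadic exponential weights on

$$z_h^k(s,a)=\ell_h^k(s,a)+1-\beta_h^k(s,a)+\sum_{r\text{ active}}\widehat Y_r\,\mathbb 1[k=\max S_{r+1}].$$

Policies are stored implicitly. To evaluate them at a state, replay (P2)–(P4) at that state, using the stored features and the stored numbers $G_h^k(\tau^i)$. When $\tau^i$ arrives, its numbers are computed by replays at its $H$ states. The running time and the number of evaluations of $f^k,g^k$ are therefore polynomial in $d,H,A,K,L$ and independent of $|\mathcal S|$.

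**Remark 1.** Steps (P1)–(P3) follow an idea of Kulkarni et al. (2026), who evaluate a policy on later episodes by rejection sampling and leave rarely visited pairs unestimated. Their setting has oblivious linear losses and no constraints. We need a version that works with the update (2) and holds for all comparators at once, so we give a full proof.

### 4.1 Comparison of Dual Updates

Yu et al. (2026a) bound their dual variable by a drift argument, which uses the Slater condition and policy mixing. Yu et al. (2026b) use an exponential Lyapunov function, as in Sinha and Vaze (2024). Line 6 is a doubling version of the latter idea. Our dual variables are driven by realized costs, and the estimates only open the gates. An inaccurate estimate therefore cannot harm the regret, which lets us run both gates together.

### 4.2 Main Result

**Theorem 1.** *Against every adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*

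$$\mathrm{Regret}(K),\ \mathrm{Violation}(K)=\widetilde{\mathcal O}\big(\sqrt{dH^5K}\big),$$

$$\mathrm{Hard}(K)=\widetilde{\mathcal O}\Big(\sqrt{dH^5K}+\min\Big\{d^{3/2}H^2\sqrt{(\kappa+d)K},\ \ d^{1/4}H^{3/2}K^{3/4}\Big\}\Big).$$

**Theorem 2.** *Let $K\ge4$ be a power of two and let $\kappa\ge4\log(2K)$. There are a class $\mathcal G$ with $\log|\mathcal G|\le\kappa$ and a family of instances with $d=1$, $H=2$, $A=3$, one fixed loss, and a known policy with Slater margin $1/2$, such that the following holds. Every algorithm, even one that knows $\mathcal G$, satisfies on some instance*

$$\mathbb E\big[\mathrm{Regret}(K)+\mathrm{Hard}(K)\big]\ge\tfrac1{768}\min\{\sqrt{\kappa K},K^{3/4}\}.$$

*For a family with $A=2$, zero losses and no Slater requirement, the same bound holds for $\mathbb E[\mathrm{Hard}(K)]$ alone.*

For constant $d,H,A$, the two theorems match up to logarithmic factors. The regret bound is consistent with the $\Omega(d\sqrt{H^3K})$ bound of Zhou et al. (2021), whose instances have exponentially many actions.

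Theorem 1 also covers the feedback model of Yu et al. (2026a).

**Corollary 1.** *Suppose that the costs are i.i.d. in $[0,1]$ with mean $g_h=\phi^\top\theta_h$, where $\|\theta_h\|_2\le\sqrt d$, and are observed only along the trajectory. Let the losses be arbitrary and adaptive. With probability at least $1-3\delta$, one can achieve regret $\widetilde{\mathcal O}(\sqrt{dH^5K})$, violation $\widetilde{\mathcal O}(\sqrt{dH^5K}+dH\sqrt K)$ and hard violation $\widetilde{\mathcal O}(\sqrt{dH^5K}+d^{5/2}H^2\sqrt K)$, all with respect to $g$.*

## 5 Analysis

We state five lemmas and deduce Theorem 1 from them. Their proofs, and those of Corollary 1 and Theorem 2, are in the appendix.

**Quadratic Variation.** The first lemma is deterministic. Here $k$ is the overall clock, and squares of vectors are entrywise.

**Lemma 1.** *Run dyadic exponential weights for at most $K$ rounds. Suppose that $\eta\sum_{k\in W}|z_k(a)|\le\epsilon\le1/6$ for every window $W$ and action $a$. Then, for every $a$:*

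*(a) $\sum_k\big(\langle p_k,z_k\rangle-z_k(a)\big)\le B/\eta+\eta\sum_k\langle p_k,z_k^2\rangle$.*

*(b) In a window $W$ with first iterate $p^W$, we have $|\log(p_k(a)/p^W(a))|\le3\epsilon$ and $\sum_{k,k+1\in W}|p_{k+1}(a)-p_k(a)|\le6\epsilon\,p^W(a)$.*

*(c) $\mathrm{QV}(p)=\mathcal O(J^3\log A)$.*

**Lemma 2.** *Run the primal learner for $K$ episodes on any $\mathcal F_k$-measurable losses $\ell^k$ with values in $[0,1]$. Then Lemma 1(c) holds surely at every $(h,s)$. With probability at least $1-\delta/(8K)$,*

$$\sum_k\big(V^{\pi^k}_{\ell^k}-V^\pi_{\ell^k}\big)\le R\qquad\text{for all policies }\pi\text{ simultaneously}.$$

Algorithm 1 has at most $J+1$ epochs, and each change of epoch adds at most $4$ to the quadratic variation. So for a deterministic $\mathcal V=\mathcal O(L^5)$, its policies satisfy

$$\mathrm{QV}\big((\pi_h^k(\cdot\mid s))_k\big)\le\mathcal V\qquad\text{for all }(h,s).\tag{7}$$

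**Gated Constraints.** Let $\bar c_i^k=\mathbb E[c_i^k\mid\mathcal F_k]=\chi_i^k\,(V^{\pi^k}_{g^{k,i}}-b)$.

**Lemma 3.** *With probability at least $1-\delta/4$, we have $\mathrm{Regret}(K)\le7R$ and $\sum_k\bar c_i^k\le16(J+1)R$ for $i=1,2,3$.*

By definition, $\mathrm{Violation}(K)=[\sum_k\bar c_1^k]_+$. Applying (4) to each of the other two constraints gives

$$\begin{aligned}
\mathrm{Hard}(K)&\le\sum_k\bar c_2^k+\underbrace{\sum_k\big|\widehat v_k-V^{\pi^k}_{g^k}\big|}_{\text{(I)}},\\
\mathrm{Hard}(K)&\le\sum_k\bar c_3^k+\underbrace{HD+\sum_{k\ge D}\Big(\big|\widetilde v_k-V^{\pi^k}_{g^{k-D}}\big|+\big|V^{\pi^k}_{g^{k-D}}-V^{\pi^{k-D}}_{g^{k-D}}\big|\Big)}_{\text{(II)}},
\end{aligned}\tag{8}$$

where $HD$ accounts for the last $D$ episodes. The next two lemmas hold for any adapted policy sequence that satisfies (7).

**Lemma 4.** *With probability at least $1-\delta/4$, $\ \mathrm{(I)}=\widetilde{\mathcal O}\big(d^{3/2}H^2\sqrt{(\kappa+d)K}\big)$.*

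**Lemma 5.** *With probability at least $1-\delta/4$, $\ \mathrm{(II)}=\widetilde{\mathcal O}\big(d^{1/4}H^{3/2}K^{3/4}+H^2\sqrt{dK}\big)$.*

Theorem 1 follows from (8), Lemmas 3–5 and a union bound.

## 6 Conclusion

When only the transitions are linear, the minimax hard violation is $\widetilde\Theta(\min\{\sqrt{\kappa K},K^{3/4}\})$, and it can be attained together with $\widetilde{\mathcal O}(\sqrt K)$ regret. Quadratic variation takes the place of the covering number of the policies, while the covering number of the costs cannot be removed. Our constants are large, and we do not claim that the dependence on $d$ and $H$ is optimal. It remains open whether a known strictly feasible policy allows zero violation with $\widetilde{\mathcal O}(\sqrt K)$ regret under a fixed cost and arbitrary adaptive losses.

## A Limitations of Prior Work and Naïve Extension

**Reusing Old Transitions.** The algorithms of Yu et al. (2026a,b) evaluate $f^k$ on transitions collected before episode $k$. This can fail for nonlinear adaptive losses. Let $H=2$, and let two initial actions lead to the uniform distributions on two disjoint sets of $2K$ states each. The adversary picks one set. It gives loss $1$ to the states of that set that have not yet been visited, and loss $0$ everywhere else. Old transitions then show only zeros, so the first-step policy does not depend on the chosen set. For one of the two choices, the expected regret is at least $K/4$.

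**Ordinary Exponential Weights.** Take two actions, and give loss $1$ to each in turn for $1/\eta$ rounds. The probability of the first action oscillates between $1/2$ and $1/(1+\exp(1))$, so $\mathrm{QV}=\Omega(\eta K)$. With $\eta=K^{-1/2}$, the bound $\sqrt{K\cdot\mathrm{QV}}$ behind Lemma 4 would be $K^{3/4}$ even for a single known cost.

## B Related Work

**Online CMDPs.** Qiu et al. (2020) and Stradi et al. (2024) treat adversarial losses in tabular CMDPs, the latter with hard violation. Ghosh et al. (2024) and Zhou (2026) bound hard violation in linear CMDPs with a fixed objective. The closest results are those of Yu et al. (2026a,b), which require linear losses and costs.

**Adversarial Linear MDPs.** For linear losses, $\widetilde{\mathcal O}(\sqrt K)$ regret is attainable efficiently under full information (Sherman et al., 2024; Cassel and Rosenberg, 2024) and under bandit feedback (Liu et al., 2026; Kulkarni et al., 2026). Liu et al. (2024) obtain $K^{2/3}$ regret with full information in low-rank MDPs with unknown features. These works have no constraints.

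**Borrowed Ideas.** Besides the debts noted in Section 4, the factor $\rho$ is a contraction in the sense of Cassel and Rosenberg (2024), and passing the bonus $\beta$ through the value function follows Luo et al. (2021). The decomposition (3) resembles tree aggregation (Dwork et al., 2010) and multilevel Monte Carlo (Giles, 2008). The lower bound uses the selection effect studied in adaptive data analysis (Dwork et al., 2015). We are not aware of earlier versions of Lemma 1 or of the rate in Theorems 1 and 2.

## C Dyadic Exponential Weights

**Proof of Lemma 1(a).** Consider phase $r$ on its own clock, and extend it to $K$ rounds with zero loss vectors. We claim that for every block $I=[t,t+2^j)$ with $2^j\mid t$ and every distribution $q$,

$$\eta_r\sum_{i\in I}\langle p_i-q,z_i\rangle\le(j+1)\mathrm{KL}(q\|p_t)+\eta_r^2\sum_{i\in I}\langle p_i,z_i^2\rangle-\sum_{i\in I\setminus\{t\}}\mathrm{KL}(p_i\|p_{i^-}).\tag{9}$$

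For $j=0$, combine $-\eta_r\langle q,z_t\rangle\le\mathrm{KL}(q\|p_t)+\log\langle p_t,\exp(-\eta_rz_t)\rangle$ with $\exp(x)\le1+x+x^2$ for $|x|\le1$.

Now let $I$ have length $2^{j+1}$ and put $t'=t+2^j$. Then $\mathrm{lev}(t')=j$ and $(t')^-=t$, so (2) gives the identity

$$\eta_r\sum_{i=t}^{t'-1}\langle p_{t'}-q,z_i\rangle=(j+2)\big[\mathrm{KL}(q\|p_t)-\mathrm{KL}(q\|p_{t'})-\mathrm{KL}(p_{t'}\|p_t)\big].$$

Add (9) for the left half with comparator $p_{t'}$, and (9) for the right half with comparator $q$. Their leading terms are $(j+1)\mathrm{KL}(p_{t'}\|p_t)$ and $(j+1)\mathrm{KL}(q\|p_{t'})$. Together with the identity, these sum to

$$(j+2)\mathrm{KL}(q\|p_t)-\mathrm{KL}(q\|p_{t'})-\mathrm{KL}(p_{t'}\|p_t).$$

Dropping the middle term proves (9).

Apply (9) to $[0,K)$ with $q$ the point mass at $a$, and set aside the second-order term, which is at most $\eta\sum\langle p_i,z_i^2\rangle$ after division by $\eta_r$. Phase $r$ then has regret at most $2^rB/\eta$, and at most $-2^rB/\eta$ if it ended by the restart rule. If $r^*$ is the last phase, the total is at most $(2^{r^*}-\sum_{r<r^*}2^r)B/\eta=B/\eta$.

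**Proof of Lemma 1(b).** Let the window start at time $t_0$ on the clock of its phase. Since $N\mid t_0$, every $t$ in the window lies in the subtree of $t_0$. Hence

$$p_t\propto p^W\exp(-x_t),\qquad x_t=\sum_{t_0\le i<t}\omega_{t,i}z_i,$$

where $\omega_{t,i}=\eta_r/(l+2)$ and $l$ is the highest binary digit in which $t$ and $i$ differ. Put $\omega_{t,i}=0$ for $t\le i$.

For fixed $i$, the weight $\omega_{t,i}$ jumps from $0$ to at most $\eta/2$ and is nonincreasing afterward. Its total variation in $t$ is thus at most $\eta$. It follows that $|x_t(a)|\le\epsilon/2$ and $\sum_t|x_{t+1}(a)-x_t(a)|\le\epsilon$.

On the cube $\|x\|_\infty\le\epsilon/2$, the $a$-th partial derivative of $\log\langle p^W,\exp(-x)\rangle$ has magnitude at most $2p^W(a)$. So the log-normalizer has total variation at most $2\epsilon$, and $\log p_t(a)$ has total variation at most $3\epsilon$. This gives the first claim. It also gives $p_t(a)\le2p^W(a)$, and the second claim follows.

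**Proof of Lemma 1(c).** In phase $r$ we have $\mathrm{KL}(p_t\|p_{t^-})\le\eta_r\|\sum_{i=t^-}^{t-1}z_i\|_\infty\le2^{-r}K$. For $r=2J$ these terms sum to at most $1<2B$, so there are at most $2J+1$ phases.

Within one phase, $\sum_{t\ge1}\|p_t-p_{t^-}\|_1^2\le4B+4+J$, for the following reasons.

- The times before the last window contribute at most $4B$, by the restart rule and Pinsker's inequality.
- The first time of the last window contributes at most $4$.
- The remaining times have their parents in the last window, whose $\ell_1$ path length is at most $1$ by (b). The intervals $[t^-,t]$ of a given level are disjoint, so each level contributes at most $1$.

Now take a nondecreasing sequence of times in the phase. Consecutive times are joined by a tree path with at most $2J$ edges. Since subtrees are intervals, the whole sequence crosses each edge at most twice. By Cauchy–Schwarz, its squared increments sum to at most $4J(4B+4+J)$. In a sequence that runs over all phases, at most $2J$ increments cross a phase boundary, and each contributes at most $4$. ∎

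## D Regret of the Primal Learner

This section proves Lemma 2. Throughout the remaining proofs we use $\exp(-L)\le2^{-L}\le(\delta/(2dHAK))^{13}$.

**Step 1: Stability.** Clipping ensures that

$$|z_h^k(s,a)|\le2\Gamma n(x),\qquad\sum_{k\in W}|z_h^k(s,a)|\le2\Gamma N.$$

So Lemma 1 applies at every $(h,s)$, and to every prefix of the run, with $\epsilon=2\eta\Gamma N\le1/(6H)$. This proves the first claim of Lemma 2. By Lemma 1(b), for $k\in W$,

$$\text{every product of at most }H\text{ ratios }\pi_h^k(a\mid s)/\pi_h^W(a\mid s)\text{ lies in }[1/2,2].\tag{10}$$

Define the *record* of episode $k$ to be $\tau^k$ if it is kept, and empty otherwise. Given $\mathcal F_k$, the record is empty with probability $1/2$ and is otherwise a trajectory of $\pi^W$.

Let $\mathcal H_j$ be the history through position $j$ of the window. Given $\mathcal H_0$, the records are therefore i.i.d., and those after position $j$ are independent of $\mathcal H_j$. For the analysis we extend them to an infinite i.i.d. sequence, so that $T_1,T_2,\dots$ are independent copies of a variable $T=T(x)$. Note that $n(x)$ and its multiples are stopping times.

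**Step 2: Surrogate Values.** Put $\bar V_{H+1}^k=0$ and

$$\bar Q_h^k=\ell_h^k+1-\beta_h^k+\rho_h^k\,\mathbb P_h\bar V_{h+1}^k,\qquad\bar V_h^k(s)=\big\langle\pi_h^k(\cdot\mid s),(\bar Q_h^k+1-\beta_h^k)(s,\cdot)\big\rangle.$$

These functions are $\mathcal F_k$-measurable, and $0\le\bar V_h^k\le3H$. By (10), $0\le G_h^k\le6H$. For a fresh trajectory $\tau$ of $\pi^W$, backward induction shows that $G_{h+1}^k(\tau)$ has conditional mean $\phi(s_h,a_h)^\top\psi_h\bar V_{h+1}^k$ given the trajectory up to $(s_h,a_h)$.

Fix $x=(h,s,a)$, write $n=n(x)$, and let $S_r$ be active. Put

$$Y_r=\sum_{k\in S_r}\mathbb P_h\bar V_{h+1}^k(s,a)\in[0,3Hn].$$

Let $\xi_r=\widetilde Y_r-Y_r$ if $S_{r+1}$ spans $x$, and $\xi_r=0$ otherwise.

Condition on $\mathcal H_{rn}$, on which episodes of $S_{r+1}$ are kept, and on their trajectories up to $(s_h,a_h)$. This fixes $\alpha$ and the functions $G_{h+1}^k$ for $k\in S_r$. The remaining parts of the kept trajectories are independent, and $\widetilde Y_r$ has mean $Y_r$ because $\sum_i\alpha_i\phi_h^i=\phi(s,a)$. Hoeffding's lemma and $\|\alpha\|_2\le1$ give

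$$\mathbb E[\exp(\lambda\xi_r)\mid\mathcal H_{rn}]\le\exp\big(\tfrac92\lambda^2H^2n^2\big)\qquad\text{for all }\lambda\in\mathbb R.\tag{11}$$

We have $\widehat Y_r=Y_r+\xi_r$ unless one of two events occurs.

- The first is $|\xi_r|>6Hn\sqrt L$. By (11), it has probability at most $2\exp(-2L)\le2^{-L}$.
- The second is that $S_r$ is active and $S_{r+1}$ does not span $x$. Let $F(t)=\Pr[T>t]$. Spanning is preserved when episodes are added, so $F(t+t')\le F(t)F(t')$. By symmetry, $\mathbb EF(T_1)=\Pr[T_2>T_1]\le1/2$. Hence this event has probability at most $\mathbb EF(T_1+\dots+T_L)\le2^{-L}$.

There are at most $N/n$ active segments, and $\xi_r$ is $\mathcal H_{(r+1)n}$-measurable. Iterating (11) and using $18H^2\le\Gamma^2$, we get for any $\mathcal H_{rn}$-measurable multipliers with $|\lambda_r|\le2\eta$,

$$\mathbb E\Big[\exp\Big(\sum_r\lambda_r\xi_r-\eta^2\Gamma^2Nn\Big)\Bigm|\mathcal H_0\Big]\le1.\tag{12}$$

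**Step 3: One State.** Fix $(h,s)$ and drop it from the notation. Write $n_W(a)$ for the segment length of action $a$ in window $W$, and put $\bar n_W=\sum_a\pi^W(a)n_W(a)$. Let $t_r=\max S_r$, which depends on $a$ and $W$.

Use (12) with $\lambda_r=\eta$, multiply over windows, and apply Markov's inequality. For each $a$, except with probability $2^{-L}$,

$$\sum_{W,r}\xi_r(a)\le L/\eta+\eta\Gamma^2N\sum_Wn_W(a).\tag{13}$$

Next use (12) with $\lambda_r=-\eta\,\pi^{t_r}(a)/\pi^W(a)$. By Jensen's inequality, (12) remains true when its exponent is averaged over $a\sim\pi^W$. So, except with probability $2^{-L}$,

$$-\sum_{W,a,r}\pi^{t_r}(a)\,\xi_r(a)\le L/\eta+\eta\Gamma^2N\sum_W\bar n_W.\tag{14}$$

Call $(h,s)$ *good* if (13) holds for all $a$, (14) holds, and $\widehat Y_r=Y_r+\xi_r$ for all actions, windows and active segments. The pair fails to be good with probability at most $4AK2^{-L}$.

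Suppose that $(h,s)$ is good, and fix an action $a^*$. Decompose

$$\sum_k\big(\langle\pi^k,\bar Q^k\rangle-\bar Q^k(a^*)\big)=\sum_k\big(\langle\pi^k,z^k\rangle-z^k(a^*)\big)+\sum_k(z^k-\bar Q^k)(a^*)+\sum_k\langle\pi^k,\bar Q^k-z^k\rangle.$$

By Lemma 1(a) and Step 1, the first sum is at most $B/\eta+8\eta\Gamma^2N\sum_W\bar n_W$. The second sum is the left side of (13) for $a^*$. In the third, an active segment $S_r$ of action $a$ contributes

$$\sum_{k\in S_r}\big(\pi^k(a)-\pi^{t_r}(a)\big)\mathbb P_h\bar V_{h+1}^k(s,a)+\big(\pi^{t_r}(a)-\pi^{t_{r+1}}(a)\big)\widehat Y_r-\pi^{t_r}(a)\,\xi_r(a).$$

By the path-length bound in Lemma 1(b), the first two terms sum over the segments of a window to at most

$$2\Gamma n_W(a)\cdot6\epsilon\,\pi^W(a)=24\eta\Gamma^2N\,\pi^W(a)\,n_W(a).$$

The last term is handled by (14). Since $\eta\Gamma^2N=1/132$ and $8+24+1=33$, we obtain, with $R_0=(B+2L)/\eta$,

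$$\sum_k\big(\langle\pi^k,\bar Q^k\rangle-\bar Q^k(a^*)\big)\le R_0+\tfrac14\sum_W\bar n_W+\tfrac1{132}\sum_Wn_W(a^*).$$

Because $\min\{n,j\}\ge nj/N$, we have $\sum_{k\in W}\beta^k(a)\ge n_W(a)/2$. By (10), it follows that $\sum_{k\in W}\langle\pi^k,\beta^k\rangle\ge\bar n_W/4$. So the bonuses in $\bar V$ and $\bar Q$ absorb the last two terms. Using $\rho\le1$ and $\bar V\ge0$, we conclude that

$$\sum_k\bar V_h^k(s)\le\sum_k\big(\ell_h^k+2+\mathbb P_h\bar V_{h+1}^k\big)(s,a^*)+R_0\qquad\text{for all }a^*.\tag{15}$$

**Step 4: All Comparators.** If $(h,s)$ is not good, (15) still holds after adding $3HK$ to the right side. By (1) and Markov's inequality, the total $\nu$-mass of such pairs is at most $1/K$, except with probability $4dHAK^22^{-L}$. On this event, take expectations of (15) along any policy $\pi$ and sum over $h$. This gives

$$\sum_k\bar V_1^k(s_1)\le\sum_kV^\pi_{\ell^k}+2HK+HR_0+3H.\tag{16}$$

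**Step 5: Cost of the Surrogate.** Unrolling the definition of $\bar V^k$ along $\pi^k$ gives

$$V^{\pi^k}_{\ell^k}+2H-\bar V_1^k(s_1)=\sum_h\mathbb E_{\pi^k}\big[2\beta_h^k+(1-\rho_h^k)\,\mathbb P_h\bar V_{h+1}^k\big].$$

At each $x$ we have $\sum_{k\in W}\beta^k\le n(x)$ and $\sum_{k\in W}(1-\rho^k)\le3n(x)$. By (10), the sum of the display over $k\in W$ is at most $22HX_W$, where

$$X_W=\sum_h\mathbb E_{\pi^W}[n(h,s_h,a_h)]\in[0,HN].$$

To bound the mean of $X_W$, fix $h$. Let $u_0,\dots,u_t$ be the step-$h$ features of $t+1$ independent records, with an empty record giving the zero vector. By Lemma 7 and exchangeability, $u_0$ is not a combination of the others with coefficient norm at most $1$ with probability at most $2d/(t+1)$. This probability equals $\frac12\mathbb E_{\pi^W}\Pr[T(h,s_h,a_h)>t]$. Since $n(x)\le\sum_{i\le L}\min\{N,T_i\}$,

$$\mathbb E[X_W\mid\mathcal H_0]\le HL\sum_{t<N}\frac{4d}{t+1}\le4dHL^2.$$

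Lemma 6 then gives $\sum_WX_W\le8dHL^2K/N+HNL$, except with probability $2^{-L}$.

Combine this with (16) and use $B+2L\le L^2$. The regret against every policy is at most

$$10692\,H^3L^3N+3H+176\,dH^2L^2K/N+22H^2NL\le R.$$

The total failure probability is at most $5dHAK^22^{-L}\le\delta/(8K)$. ∎

## E Detailed Proofs for the Analysis

**Proof of Lemma 3.** Condition on the start of epoch $e$. After the epoch ends, imagine continuing its primal learner with zero losses until it has played $K$ episodes. These losses are adapted and the added episodes have zero regret, so Lemma 2 applies to the epoch.

Every $\pi\in\Pi^*$ satisfies $V^\pi_{g^{k,i}}\le b$. Writing $\mathrm{Reg}_e$ for the regret against $\pi$ in epoch $e$, we therefore have

$$2^{-e}\,\mathrm{Reg}_e+\sum_i\sum_{k\text{ in epoch }e}y_i^k\bar c_i^k\le4R.$$

This holds for all epochs and all $\pi\in\Pi^*$, except with probability $\delta/8$.

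For $u\in[0,1]$, expand $(y_i^{k+1}-u)^2$ and telescope. This shows that $\sum_{k\in I}(u-y_i^k)c_i^k\le H\sqrt K$ on every interval $I$. By the Azuma–Hoeffding inequality, except with probability $\delta/8$, the sums of $c_i^k-\bar c_i^k$ and of $y_i^k(c_i^k-\bar c_i^k)$ over every interval have magnitude at most $H\sqrt{KL}\le R/2$.

Let $C_{e,i}$ be the final value of $C_i$ in epoch $e$. Taking $u\in\{0,1\}$, we obtain

$$2^{-e}\,\mathrm{Reg}_e+\sum_i[C_{e,i}]_+\le7R.\tag{17}$$

So $\mathrm{Reg}_e\le7R\,2^e$ in every epoch, and $\mathrm{Reg}_e\le-7R\,2^e$ in an epoch ended by line 6. Summing the geometric series gives $\mathrm{Regret}(K)\le7R$.

For $e<J$, line 6 ensures $C_{e,i}\le14R+H$. For $e=J$, the bound $\mathrm{Reg}_J\ge-HK$ and (17) give $C_{J,i}\le7R+H$. Hence $\sum_k\bar c_i^k\le15(J+1)R+R/2$. ∎

**Proof of Lemma 4.** Define $\mathrm{err}_h^k=|\widehat Q_h^k-g_h^k-\mathbb P_h\widehat V_{h+1}^k|$, with $\widehat V^k_{H+1}=0$. This function is $\mathcal F_k$-measurable and takes values in $[0,H]$. Telescoping along $\pi^k$ gives

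$$\big|\widehat v_k-V^{\pi^k}_{g^k}\big|\le\sum_h\mathbb E_{\pi^k}\big[\mathrm{err}_h^k(s_h,a_h)\big].\tag{18}$$

Since $\mathrm{err}_H^k=0$, fix $h<H$, and drop the index $h$ from $\phi_h^i$ and $\Lambda_h^{t,k}$.

*Step 1: Size of the increments.* Let $u_t(s)=\|\Delta_{h+1}^t(\cdot\mid s)\|_1\le2$ and $\sigma_t^2=\sum_s\nu_{h+1}(s)u_t(s)^2$. Apply (7) to each level separately and use (1). This gives

$$\sum_t\sigma_t^2\le d(1+J\mathcal V),\qquad\mathbb P_h(u_t^2)(s,a)\le\sigma_t^2\quad\text{for all }(s,a).\tag{19}$$

For a function $Q$ with values in $[0,H]$, define

$$U_Q^t(s)=\langle\Delta_{h+1}^t(\cdot\mid s),Q(s,\cdot)\rangle,\qquad\zeta_Q^{t,i}=U_Q^t(s_{h+1}^i)-\mathbb P_hU_Q^t(s_h^i,a_h^i).$$

Then $|U_Q^t|\le Hu_t$, and Cauchy–Schwarz gives $\|\psi_hU_Q^t\|_2^2\le dH^2\sigma_t^2$.

Let $\mathbb E_i$ condition on the history up to $(s_h^i,a_h^i)$. The increment $\Delta^t$ is determined before episode $t$. So for fixed $Q$, the variables $\zeta_Q^{t,i}$ with $i\in I_t$ are martingale differences bounded by $4H$, and

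$$(\zeta_Q^{t,i})^2+\mathbb E_i(\zeta_Q^{t,i})^2\le3H^2\big(u_t(s_{h+1}^i)^2+\sigma_t^2\big).$$

*Step 2: Total variance.* Put $\lambda_{t,i}=\|\phi^i\|^2_{(\Lambda^{t,i+1})^{-1}}\le1$ and

$$M_t=3H^2\sum_{i\in I_t}\lambda_{t,i}\big(u_t(s_{h+1}^i)^2+\sigma_t^2\big).$$

Lemma 8 gives $\sum_{i\in I_t}\lambda_{t,i}\le dL$. For each $i$, the variable $\sum_{t:i\in I_t}\lambda_{t,i}u_t(s_{h+1}^i)^2$ lies in $[0,4(J+1)]$ and has conditional mean at most $\sum_{t:i\in I_t}\lambda_{t,i}\sigma_t^2$. By Lemma 6 and (19), except with probability $2^{-L}$,

$$\sum_tM_t\le3H^2\big(3d^2L(1+J\mathcal V)+4(J+1)L\big)=\widetilde{\mathcal O}(d^2H^2).$$

*Step 3: Concentration.* By (5), $\|w_{h+1}^k\|_2\le2HK(J+1)$. So $\widehat Q_{h+1}^k$ belongs to the class

$$\mathcal Q=\big\{\mathrm{clip}_{[0,H-h]}(g+\phi^\top w):\ g\in\mathcal G,\ \|w\|_2\le2HK(J+1)\big\}.$$

This class involves no policies. It has a $(2/K)$-net of $[0,H]$-valued functions whose log-size is at most $\kappa+dL$.

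Apply Lemma 9 with $\iota=\kappa+(d+1)L$ to every $t$ and every point of the net. Moving from $Q\in\mathcal Q$ to the net changes each $\zeta_Q^{t,i}$ by some $\varepsilon_i$ with $|\varepsilon_i|\le8/K$, and

$$\Big\|\sum_{i=t}^{k-1}\phi^i\varepsilon_i\Big\|^2_{(\Lambda^{t,k})^{-1}}\le\sum_i\varepsilon_i^2\le64/K.$$

Hence, except with probability $KL2^{-L}$, for all $t$, all $k\in I_t$ and all $Q\in\mathcal Q$,

$$\Big\|\sum_{i=t}^{k-1}\phi^i\zeta_Q^{t,i}-\psi_hU_Q^t\Big\|^2_{(\Lambda^{t,k})^{-1}}\le\gamma_t^2:=3\Big(18\iota\big(M_t+\tfrac1K\big)+\tfrac{64}K+dH^2\sigma_t^2\Big).$$

By Step 2 and (19), $\sum_t\gamma_t^2=\widetilde{\mathcal O}((\kappa+d)d^2H^2)$.

*Step 4: Summation.* Take $Q=\widehat Q_{h+1}^k$. By (3), $\widehat V_{h+1}^k=\sum_{t:k\in I_t}U_Q^t$, and therefore

$$w_h^k-\psi_h\widehat V_{h+1}^k=\sum_{t:\,k\in I_t}(\Lambda^{t,k})^{-1}\Big(\sum_{i=t}^{k-1}\phi^i\zeta_Q^{t,i}-\psi_hU_Q^t\Big).$$

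The target $g_h^k+\mathbb P_h\widehat V_{h+1}^k$ lies in the clipping range, so clipping cannot increase the error. Thus

$$\mathrm{err}_h^k(s_h^k,a_h^k)\le\sum_{t:\,k\in I_t}\gamma_t\,\|\phi^k\|_{(\Lambda^{t,k})^{-1}}.$$

By Cauchy–Schwarz and Lemma 8,

$$\sum_k\mathrm{err}_h^k(s_h^k,a_h^k)\le\Big(K(J+1)\,dL\sum_t\gamma_t^2\Big)^{1/2}=\widetilde{\mathcal O}\big(d^{3/2}H\sqrt{(\kappa+d)K}\big).$$

Lemma 6 transfers this bound to the expectations in (18), and summing over $h$ proves the lemma. The failure probability is at most $H(KL+2)2^{-L}\le\delta/4$. ∎

**Proof of Lemma 5.** The function $g^{k-D}$ is chosen before the trajectories $\tau^{k-D},\dots,\tau^{k-1}$ are drawn. By Azuma–Hoeffding, with probability at least $1-\delta/4$, for all $k\ge D$,

$$\Big|\widetilde v_k-\frac1D\sum_{i=k-D}^{k-1}V^{\pi^i}_{g^{k-D}}\Big|\le H\sqrt{L/D}.$$

Let $o_k=\max_{k-D\le i\le k}|V^{\pi^i}_{g^{k-D}}-V^{\pi^k}_{g^{k-D}}|$. The performance difference identity gives

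$$|V^\pi_g-V^{\pi'}_g|\le H\sum_h\mathbb E_\pi\|\pi_h(\cdot\mid s_h)-\pi'_h(\cdot\mid s_h)\|_1.$$

By Cauchy–Schwarz and (1), it follows that

$$o_k^2\le H^3\sum_{h,s}\nu_h(s)\max_{k-D\le i\le k}\|\pi_h^i(\cdot\mid s)-\pi_h^k(\cdot\mid s)\|_1^2.$$

As $k$ ranges over one residue class modulo $D$, the intervals $[k-D,k]$ overlap only at their endpoints. So (7) gives $\sum_ko_k^2\le dH^4D\mathcal V$, and

$$\mathrm{(II)}\le HD+HK\sqrt{L/D}+2H^2\sqrt{dKD\mathcal V}.$$

Substituting the value of $D$ proves the lemma. ∎

**Proof of Corollary 1.** Let $\widehat\theta_h^k$ be the ridge estimate of $\theta_h$ from the costs observed before episode $k$, with design matrix $\Lambda=\Lambda_h^{0,k}$. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta$ we have $\|\widehat\theta_h^k-\theta_h\|_\Lambda\le2\sqrt{dL}$ for all $k$ and $h$. Run Algorithm 1 on the adaptively chosen costs

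$$\underline g_h^k=\mathrm{clip}_{[0,1]}\big(\phi^\top\widehat\theta_h^k-2\sqrt{dL}\,\|\phi\|_{\Lambda^{-1}}\big).$$

On that event, $0\le g_h-\underline g_h^k\le4\sqrt{dL}\,\|\phi\|_{\Lambda^{-1}}$. So every policy that is feasible for $g$ belongs to $\Pi^*$. By Lemmas 6 and 8, with probability at least $1-\delta$, we also have $\sum_k(V^{\pi^k}_g-V^{\pi^k}_{\underline g^k})=\widetilde{\mathcal O}(dH\sqrt K)$.

Each $\underline g_h^k$ has the form $\mathrm{clip}_{[0,1]}(\phi^\top\theta-\|\Xi\phi\|_2)$ with $\|\theta\|_2\le K$ and $\|\Xi\|_F\le2d\sqrt L$. This expression is $1$-Lipschitz in $\theta$ and in $\Xi$, so $\kappa=\widetilde{\mathcal O}(d^2)$. Theorem 1 completes the proof. ∎

## F Lower Bound

This section proves Theorem 2. The adversary repeatedly selects a statistic about which the data collected so far carry no information, and then imposes a constraint that can be met only by knowing it.

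**Instance.** Let $m$ be the largest power of two with $m\le\min\{\kappa/2,\sqrt K\}$. Put

$$n=K/m,\qquad\varepsilon=\frac1{4\sqrt n},\qquad M=2^mK.$$

Then $n$ is even, $n\ge m$, and $m\ge\frac14\min\{\kappa,\sqrt K\}$. Draw $\sigma\in\{\pm1\}^M$ uniformly.

The actions are $\{-1,0,1\}$, and the first step has zero loss and cost. Whatever the action, the second state is $(u,v)\in\{\pm1\}^m\times\{\pm1\}^M$. Its coordinates are independent, with $\mathbb Eu_r=0$ and $\mathbb Ev_i=\varepsilon\sigma_i$. The last transition returns to $s_1$. These transitions are linear with $\phi\equiv1$.

At the second step, the loss is $\mathbb 1[a=0]$ and the cost is one of

$$g_{r,i,\omega}((u,v),a)=|a|\Big(\frac12+\frac\omega6\,(au_r-2v_i)\Big)\in[0,1],\qquad r\in[m],\ i\in[M],\ \omega\in\{\pm1\}.$$

The budget is $b=1/2$, so always playing $0$ has Slater margin $1/2$. Including the zero function, $|\mathcal G|\le2mM+1\le2K4^m$. Hence $\log|\mathcal G|\le\kappa$.

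**Adversary.** Split the episodes into $m$ stages of length $n$. Let $Z_i$ be the sum of the values of $v_i$ observed so far. At the start of stage $r$, the adversary takes $i_r$ to be the first index with $Z_i=0$, or $i_r=1$ if there is none. In each episode of the stage, it draws a fresh uniform sign $\omega$ and uses $g_{r,i_r,\omega}$. The adversary never looks at $\sigma$.

**A Feasible Policy with Zero Loss.** Fix $\sigma$ and $i_1,\dots,i_m$, and let $X=\sum_r\sigma_{i_r}u_r$. Hölder's inequality gives

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{m/3}.$$

Hence $\vartheta=2\varepsilon m/\mathbb E|X|\le\frac12\sqrt{3m/n}\le1$. Consider the policy that plays $a\in\{\pm1\}$ with conditional mean $\vartheta\,\mathrm{sign}(X)$. By symmetry, $\mathbb E[au_r]=2\varepsilon\sigma_{i_r}$ for every $r$. So this policy has cost exactly $b$ in every episode, and it has zero loss. Therefore $\mathrm{Regret}(K)=\sum_kq_k$, where $q_k$ is the probability that $\pi^k$ plays $0$ at the second step.

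**One Episode.** Let episode $k$ lie in stage $r$, put $i=i_r$, and define

$$\Phi(\sigma)=\mathbb E_{\pi^k,\sigma}[au_r]-2\varepsilon\sigma_i.$$

Since $|\mathbb E[|a|v_i]-\varepsilon\sigma_i|\le q_k$, we have $V^{\pi^k}_{g^k}-b\ge\omega\Phi(\sigma)/6-q_k$. Averaging over $\omega$ gives

$$\mathbb E_\omega\Big[q_k+\big[V^{\pi^k}_{g^k}-b\big]_+\Big]\ge|\Phi(\sigma)|/12.\tag{20}$$

Let $\sigma^+$ and $\sigma^-$ differ only in coordinate $i$. The corresponding laws of the second state are at total variation distance $\varepsilon$. For a fixed policy, $\mathbb E[au_r]$ thus differs between them by at most $2\varepsilon$, while $2\varepsilon\sigma_i$ differs by $4\varepsilon$. So $|\Phi(\sigma^+)|+|\Phi(\sigma^-)|\ge2\varepsilon$.

Condition on the agent's observations and random bits up to its choice of $\pi^k$. These determine $\pi^k$ and $i$. The posterior of $\sigma$ is a product measure, and the odds of $\sigma_i=1$ are $((1+\varepsilon)/(1-\varepsilon))^{Z_i}$.

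If $|Z_i|\le2\sqrt n=1/(2\varepsilon)$, the log-odds have magnitude at most $1/(1-\varepsilon^2)<\log3$. Each sign then has posterior probability at least $1/4$, and the posterior mean of $|\Phi|$ is at least $\varepsilon/2$.

**Probability that $Z_i$ Is Small.** Condition on $\sigma$. A stage starts after an even number $t<K$ of episodes. At that time, each coordinate sum is zero independently with probability

$$\binom t{t/2}2^{-t}(1-\varepsilon^2)^{t/2}\ge\frac{\exp(-\varepsilon^2K)}K=\frac{\exp(-m/16)}K\ge\frac1M.$$

So some coordinate sum is zero with probability at least $1/2$. In that case, at any episode of the stage, $Z_{i_r}$ is a sum of fewer than $n$ fresh signs. Its second moment is at most $n+n^2\varepsilon^2=17n/16$, so $|Z_{i_r}|\le2\sqrt n$ with conditional probability at least $1/2$.

**Conclusion.** By (20), each episode contributes at least $\frac14\cdot\frac\varepsilon2\cdot\frac1{12}=\varepsilon/96$ in expectation. The total is at least

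$$\frac{K\varepsilon}{96}=\frac{\sqrt{mK}}{384}\ge\frac1{768}\min\{\sqrt{\kappa K},K^{3/4}\},$$

and some fixed $\sigma$ attains this average. If action $0$ is deleted, then $q_k=0$ and the same proof bounds $\mathbb E[\mathrm{Hard}(K)]$. ∎

## G Auxiliary Lemmas

**Lemma 6.** *Let $X_1,X_2,\dots\in[0,C]$ be a finite adapted sequence with conditional means $\mu_i$. Each of the inequalities $\sum_iX_i\le2\sum_i\mu_i+CL$ and $\sum_i\mu_i\le2\sum_iX_i+2CL$ fails with probability at most $\exp(-L)$.*

*Proof.* On $[0,1]$ we have $\exp(x)\le1+2x$ and $\exp(-x)\le1-x/2$. So $\exp(\sum_i(X_i-2\mu_i)/C)$ and $\exp(\sum_i(\mu_i/2-X_i)/C)$ have mean at most one. Apply Markov's inequality. ∎

**Lemma 7.** *Among any vectors $u_0,\dots,u_t\in\mathbb R^d$, all but at most $2d$ can be written as $u_i=\sum_{j\ne i}\alpha_ju_j$ with $\|\alpha\|_2\le1$.*

*Proof.* Let $P$ be the orthogonal projection of $\mathbb R^{t+1}$ onto the row space of the matrix with columns $u_0,\dots,u_t$. Then $(1-P_{ii})u_i=\sum_{j\ne i}P_{ji}u_j$ and $\sum_{j\ne i}P_{ji}^2=P_{ii}(1-P_{ii})$. This gives the required representation whenever $P_{ii}\le1/2$. Since $\operatorname{tr}P\le d$, at most $2d$ indices have $P_{ii}>1/2$. ∎

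In the last two lemmas, $\phi_1,\dots,\phi_T\in\mathbb R^d$ have norm at most one, $T\le K$, and $\Lambda_n=I+\sum_{i\le n}\phi_i\phi_i^\top$.

**Lemma 8 (Lemma D.2 of Jin et al., 2020).** *We have $\sum_i\|\phi_i\|^2_{\Lambda_{i-1}^{-1}}\le2\log\det\Lambda_T$. In particular, this sum and $\sum_i\|\phi_i\|^2_{\Lambda_i^{-1}}$ are at most $2d\log(1+K)\le dL$.*

The final lemma combines the recursion of Dani et al. (2008) with an exponential inequality of Bercu and Touati (2008). Its additive term is of order $1/K$, which allows us to sum it over the $K$ nodes of the tree.

**Lemma 9.** *Let $\phi_i$ be predictable, and let $\zeta_i$ be martingale differences with $|\zeta_i|\le4H$. Write $\mathbb E_i$ for expectation given the past and $\phi_i$, and put $M=\sum_{i\le T}\|\phi_i\|^2_{\Lambda_i^{-1}}(\zeta_i^2+\mathbb E_i\zeta_i^2)$. For $\iota\ge1$, with probability at least $1-L\exp(-\iota)$,*

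$$\max_{n\le T}\Big\|\sum_{i\le n}\phi_i\zeta_i\Big\|^2_{\Lambda_n^{-1}}\le18\,\iota\,(M+1/K).$$

*Proof.* Let $S_n=\sum_{i\le n}\phi_i\zeta_i$, let $Z$ be the maximum on the left, and put $X_i=2\zeta_i\phi_i^\top\Lambda_i^{-1}S_{i-1}$. Expanding the square and using $\Lambda_i\succeq\Lambda_{i-1}$ gives

$$\|S_n\|^2_{\Lambda_n^{-1}}\le M+\sum_{i\le n}X_i,\qquad\sum_i\big(X_i^2+\mathbb E_iX_i^2\big)\le4ZM.$$

For all real $x$ we have $\exp(x-x^2/2)\le1+x+x^2/2$. Hence $\exp\big(\sum_{i\le n}[\lambda X_i-\frac{\lambda^2}2(X_i^2+\mathbb E_iX_i^2)]\big)$ is a supermartingale for each fixed $\lambda>0$. By Ville's inequality, except with probability $\exp(-\iota)$,

$$Z\le M+\iota/\lambda+2\lambda ZM.$$

Take a union bound over $\lambda=1/(4y)$ with $y\in\{2^r/K:0\le r<L\}$. Since $M\le32H^2K\le2^{L-1}/K$, some such $y$ satisfies $M\le y\le2M+1/K$. For this $y$ we get $Z\le2M+8\iota y\le18\iota(M+1/K)$. ∎
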